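# A Dichotomy for Influence Maximization Under Threshold Models with Negative Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A word-of-mouth campaign creates detractors as well as supporters. Yang, Wang and Truong (2019) showed that greedy seeding has a constant approximation ratio in their negativity-aware linear threshold model, LT-N. They proposed studying variants that weight positive and negative influence differently. We ask which threshold models with negative attitudes admit a useful guarantee.

**Methodology/results:** We consider every concave threshold distribution and every unanimity-respecting rule that determines a user's attitude from the earlier and the most recent influence of each sign. LT-N is the only tractable model in this class. In every other model, maximizing positive influence on $n$ nodes is NP-hard to approximate within $n^c$ for some $c>0$, even on acyclic networks. If LT-N's attitude rule gives negative influence a relative weight $\lambda$, the hardness factor is $n^{1-\varepsilon}$ for every $\lambda<1$ and $n^{1/2-\varepsilon}$ for every $\lambda>1$.

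**Managerial implications:** The behavioral assumptions of LT-N are necessary for its guarantee. A planner who adds bias, memory or saturation within this class cannot recover a worst-case constant ratio with any efficient algorithm, unless P = NP. Guarantees must then come from other structure, such as short cascades.

## 1. Introduction

A firm that seeds a message controls who hears it first, but not what people make of it. Some recipients dislike the message and pass their dislike on. To plan a campaign, the firm needs a model of how attitudes form and an algorithm that chooses seeds under that model.

Without negative attitudes, these two needs are largely compatible. Every threshold model with diminishing local returns has a submodular objective (Mossel and Roch 2010), so the modeler can fit the data and still use the greedy algorithm. With negative attitudes, models have been analyzed one at a time, and the extent of the tractable region has not been known.

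**Problem of interest.** The LT-N model of Yang et al. (2019) gives each user her own inclination for or against the message, yet retains a monotone submodular objective. It makes two specific choices. Thresholds are uniform, and social influence acts in proportion to the weights of the most recently activated neighbors. Each choice has plausible alternatives. Exposure may saturate, earlier messages may be remembered, and criticism may count for more than praise. We determine which of these changes preserve tractability.

**Overview of results.** In the **first part**, we show that none of them does. We allow any concave threshold distribution and an attitude rule with no assumption of continuity, monotonicity or symmetry. Every such model other than LT-N is NP-hard to approximate within a polynomial factor (Theorem 1). This includes a rule that differs from LT-N at one argument by an arbitrarily small amount. The hardness is due to negativity, since all these models are tractable when nobody turns negative.

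In the **second part**, we study the asymmetric model suggested at the end of Yang et al. (2019). We prove hardness with exponents that do not deteriorate as the asymmetry vanishes (Theorem 4). We also show that one form of asymmetry becomes tractable when it is applied to activation as well.

Section 2 reviews earlier work. Section 3 defines the models and states the dichotomy. Section 4 outlines its proof, and Section 5 treats asymmetry. The Appendix contains complete proofs.

## 2. Literature Review

Kempe et al. (2003) proved that influence is monotone submodular in the independent cascade and linear threshold (LT) models. Greedy selection therefore achieves ratio $1-1/e-\varepsilon$ (Nemhauser et al. 1978). We use their live-edge description of LT. Mossel and Roch (2010) extended submodularity to all monotone submodular activation functions.

### 2.1. Negativity-Aware Diffusion Models

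Chen et al. (2011) introduced IC-N, a cascade model with negative opinions that is submodular when all users share one quality factor. Yang et al. (2019) showed that greedy can perform arbitrarily badly when quality factors differ, and designed LT-N to accommodate such differences. Their example leaves open whether another algorithm succeeds for IC-N. Corollary 1 rules this out.

Related rules arise in **competitive contagion**, where the opposing attitude comes from a rival's seeds. Lu et al. (2013) used proportional selection among the most recent neighbors to obtain a submodular model. Borodin et al. (2010) showed that proportional selection among all active neighbors is not submodular, and proved square-root inapproximability for a family of competitive models.

Goyal and Kearns (2012) separated adoption into a switching function and a selection function, as we do below. They amplified nonlinearities through layered networks to obtain sharp thresholds for properties of equilibria.

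### 2.2. Hardness of Influence Maximization

The closest results concern diffusion without signs. Schoenebeck and Tao (2019) proved $n^c$-hardness for every fixed 2-quasi-submodular activation function. Li et al. (2017) proved polynomial hardness for almost submodular activation functions. Both reductions amplify a failure of submodularity in activation. Our activation functions are submodular, and for uniform thresholds the active set evolves exactly as in LT. Liu and Tao (2026) proved that LT is APX-hard on acyclic networks. Our Lemma 3 gives a constant gap of this kind in a form that can be amplified.

We borrow three further ideas: amplification by trees of gates (Valiant 1984), localization of a random walk along a weakly attracting line (see Giacomin 2007), and tracing lineages backward in a population under selection (Krone and Neuhauser 1997). To our knowledge, no earlier work classifies negativity-aware models by approximability.

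## 3. Negativity-Aware Threshold Models

An instance consists of a directed graph on $n$ nodes, a budget $K$, and nonnegative rational edge weights whose sum into each node is at most one. Each node $v$ has *autonomy factors* $q^+(v),q^-(v)\ge0$ with $q^+(v)+q^-(v)\le1$.

A *history* is a vector $h=(a^+,a^-,b^+,b^-)$ of nonnegative rationals with sum at most one and $b^++b^->0$. The entries $a^\pm$ record earlier influence of each sign, and $b^\pm$ record the most recent influence. Write $a=a^++a^-$ and $b=b^++b^-$.

A *model* is a pair $(F,\psi)$ satisfying two assumptions.

**Assumption 1 (Diminishing returns).** The function $F:[0,1]\to[0,1]$ is nondecreasing and concave, with $F(0)=0$ and $F(1)=1$.

This makes the expected number of active nodes submodular, by Mossel and Roch (2010).

**Assumption 2 (Unanimity).** The attitude rule $\psi$ maps histories to $[0,1]$. It equals $1$ when $a^-=b^-=0$, and $0$ when $a^+=b^+=0$.

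Thus social influence alone does not create an attitude that no neighbor holds. Spontaneous attitudes are represented by the autonomy factors.

Given a seed set $S$, the diffusion proceeds as follows.

- Each node $v$ independently draws $U_v$ uniformly from $(0,1]$.
- The seeds become active and positive in step 1.
- In step $\tau\ge2$, consider an inactive node $v$. Let $b^\pm$ be the weights of its positive and negative parents activated in step $\tau-1$. Let $a^\pm$ be the corresponding weights for parents activated earlier. The node is activated if $F(a+b)\ge U_v$. It then becomes positive, independently, with probability
$$q^+(v)+\big(1-q^+(v)-q^-(v)\big)\psi(h),$$
and negative otherwise. Attitudes are permanent.

LT-N is the model with $F(x)=x$ and $\psi(h)=b^+/b$. Other admissible rules include the following.

| Rule | $\psi(h)$ |
|---|---|
| Asymmetric weighting | $b^+/(b^++\lambda b^-)$ |
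| Proportional to all active neighbors | $(a^++b^+)/(a+b)$ |
| Negative dominance | $\mathbf 1\{b^-=0\}$ |
| Majority | $\mathbf 1\{a^++b^+>a^-+b^-\}$ |

### 3.1. Influence Maximization

Let $f^+(S)$ be the expected final number of positive nodes. The problem is to maximize $f^+(S)$ subject to $|S|\le K$. An algorithm *approximates within factor* $\Gamma$ if it returns a feasible set with at least $1/\Gamma$ of the optimal value.

A node is a *follower* if $q^+=q^-=0$, and a *skeptic* if $q^-=1$.

**Theorem 1 (Dichotomy).** *Fix a model $(F,\psi)$.*

1. *If it is LT-N, then $f^+$ is monotone submodular on every instance, and greedy selection achieves ratio $1-1/e-\varepsilon$.*
2. *Otherwise there is $c=c(F,\psi)>0$ such that the problem is NP-hard to approximate within $n^c$. This holds on acyclic networks containing only followers and skeptics.*

Part 1 is Theorem 1 of Yang et al. (2019). Part 2 is our main result and follows from Theorems 2 and 3 below. Each reduction uses finitely many constants depending on the model, so $F$ and $\psi$ need not be computable.

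The reductions also exclude randomized algorithms unless NP = RP. In particular, the constant-ratio oracle used by the learning algorithms of Yang et al. has no efficient counterpart for any other model in the class.

The structural version of the dichotomy needs no complexity assumption and is proved in Appendix A.

**Proposition 1.** *LT-N is the only model for which $f^+$ is monotone submodular on every instance.*

## 4. Hardness Outside LT-N

### 4.1. Nonuniform Thresholds

**Theorem 2.** *If $F$ is not the identity, then part 2 of Theorem 1 holds for every $\psi$.*

*Proof sketch.* Concavity gives $F(1/2)>1/2$, so a binary tree amplifies a weak signal until it almost surely reaches the root. An early negative signal then blocks a later positive one. Such trees reward a seed only when none of its neighbors in a given graph is seeded, which encodes independent set. Appendix B gives the details. ∎

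**Corollary 1.** *IC-N with node-dependent quality factors is NP-hard to approximate within $n^{1/3-\varepsilon}$ for every $\varepsilon>0$.*

### 4.2. Uniform Thresholds

Define the *excess* of a rule over LT-N by
$$\xi(h)=b\,\psi(h)-b^+.$$
Then $-b^+\le\xi(h)\le b^-$, and LT-N is the case $\xi\equiv0$.

**Theorem 3.** *If $F$ is the identity and $\xi\not\equiv0$, then part 2 of Theorem 1 holds.*

*Proof sketch.* We build a random test that the intended seed set passes with probability at least $\beta_1$. Seed sets that reveal no large independent set pass with probability at most $\beta_0<\beta_1$. We then use a history with nonzero excess to combine $\Theta(\log n)$ tests and make the gap polynomial. We take the first applicable case below.

| Case | There is a history with | Construction |
|---|---|---|
| 1 | $b^+=0$ and $\xi>0$ | A chain helped by late negative inputs |
| 2 | $b^-=0$ and $\xi<0$ | A tree with no simultaneous inputs |
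| 3 | $a^+=0$ and $\xi\ne0$ | A chain with synchronized inputs |
| 4 | $\xi>0$ | A chain whose timing is a localized random walk |
| 5 | $\xi<0$ | A layered population |

The main difficulty is timing. In Cases 4 and 5, the excess appears only when two inputs arrive together. The history that produces it also randomizes activation times, so repeated use destroys synchronization. In Case 4 we show that the occasional coincidences still give an exponential gain. In Case 5 we spread arrivals over a long window and accumulate rare coincidences. Appendix C gives the details. ∎

## 5. Asymmetric LT-N Models

For rational $\lambda>0$, let $\psi_\lambda(h)=b^+/(b^++\lambda b^-)$.

**Theorem 4.** *Let $F$ be the identity and $\psi=\psi_\lambda$. For every $\varepsilon>0$, the problem is NP-hard to approximate within*

1. *$n^{1-\varepsilon}$ if $\lambda<1$;*
2. *$n^{1/2-\varepsilon}$ if $\lambda>1$.*

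The exponent in part 1 is optimal, since any single seed approximates within $n$.

*Proof sketch.* For $\lambda<1$, simultaneous negative inputs amplify a rare positive signal. We keep such a signal alive only if the seeds form a vertex cover, and expand it at the end. For $\lambda>1$, uncovered edges produce a negative input that coincides with the positive one and eventually displaces it. Appendix D gives the details. ∎

Long cascades are necessary for these results. Suppose the network is acyclic and its paths have at most $d$ edges. Since $b\psi_\lambda$ lies between $b^+$ and $b^+/\lambda$, induction in topological order places $f^+(S)$ between its LT-N value and $\lambda^{-d}$ times that value. Greedy selection for LT-N therefore has ratio $(1-1/e-\varepsilon)\min(\lambda,1/\lambda)^d$.

Tractability can also be restored by letting activation depend on signs, which leaves the class of Section 3.

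**Proposition 2.** *Let $\lambda\le1$ and use $\psi_\lambda$, but activate $v$ when $a^++b^++\lambda(a^-+b^-)\ge U_v$. Then $f^+$ is monotone submodular on every instance.*

The proof is in Appendix E.

## 6. Conclusion

Among models with concave, sign-independent activation and an attitude rule satisfying unanimity, LT-N is the only one with a submodular objective. Unless P = NP, it is also the only one with a subpolynomial approximation factor. The freedom to choose a model that Mossel and Roch established disappears once users can form negative attitudes.

The exponent in Theorem 1 depends on the model, and we do not know whether one exponent works for all models. We also do not know whether $1/2$ is optimal for $\lambda>1$. Rules that use a longer record of arrivals, and models with revisable attitudes, lie outside our classification.

# Appendix

## A. Preliminaries and Proof of Proposition 1

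### A.1. Conventions

All networks in Appendices A–D are acyclic, so outcomes can be generated in topological order. Nodes are followers unless stated otherwise. Asymptotic constants may depend on the model.

A *relay* has one incoming edge, of weight one. Unless seeded, it is activated one step after its parent. A follower relay copies its parent's sign.

We say that $z$ *receives $x$ with delay $d\ge2$ and weight $w$* if a new path of $d-1$ relays starts at $x$ and its last relay has an edge of weight $w$ to $z$. If $x$ is activated in step $\tau$, this input *arrives* in step $\tau+d$. The input is *negated* if its relays are skeptics. Inputs of weight zero are omitted.

Suppose $F$ is the identity. Condition on the parents of an unseeded follower $z$, and let $h$ be its history in a step $\tau$ at which some input arrives. Then
$$\mathbb P(z\text{ is activated in step }\tau)=b,\qquad \mathbb P(z\text{ turns positive in step }\tau)=b^++\xi(h).\tag{1}$$
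Equivalently, each node independently picks at most one *live* incoming edge, with probability equal to its weight. An unseeded node is activated one step after its live parent and then draws its sign. The backward path of live edges from a node is its *trace*.

We reduce from two known results about the independence number $\alpha(H)$ of an $N$-vertex graph $H$. Throughout, $N$ is sufficiently large.

- **(H1)** For every $\varepsilon>0$, approximating $\alpha(H)$ within $N^{1-\varepsilon}$ is NP-hard (Zuckerman 2007).
- **(H2)** There are an integer $\Delta$ and a rational $\delta\in(0,1/3)$ such that, for graphs of maximum degree at most $\Delta$ with $3\mid N$, it is NP-hard to distinguish $\alpha(H)\ge N/3$ (YES) from $\alpha(H)\le(1/3-\delta)N$ (NO). See Papadimitriou and Yannakakis (1991) and Arora et al. (1998). The equivalent vertex cover form is Theorem 2 of Liu and Tao (2026).

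Let $e(X)$ count the edges inside $X\subseteq V(H)$. Call $X$ *sparse* if $|X|-e(X)>(1/3-\delta)N$. Deleting an endpoint of each edge shows that NO instances have no sparse set.

### A.2. Two Lemmas

**Lemma 1.** *Let $0<c\le1$, $p_\ell\in[0,1]$ and $p_0<1$. If $p_{\ell+1}\le p_\ell-cp_\ell(1-p_\ell)$ for all $\ell$, then $p_\ell\le(1+c)^{-\ell}/(1-p_0)$.*

*Proof.* Each step multiplies the odds $p_\ell/(1-p_\ell)$ by at most $(1-c+cp_\ell)/(1+cp_\ell)\le1/(1+c)$. ∎

Most of our networks consist of a shared *core* and many *cells*. A cell receives edges from the core, sends none back, and has a designated output node. For a seed set $S$ inside the core, let $\pi(S)$ be the probability that the output is positive. Certain feasible core sets are designated *witnesses*. Witnesses must be recognizable in polynomial time, and NO instances must have none.

**Lemma 2 (Replication).** *Suppose the core has $n_0\ge K$ nodes and the cell has $s$ nodes. Suppose $\pi(S)\le p/\Gamma$ for every feasible non-witness, where $\Gamma\ge1$, and every YES instance has a feasible set with $\pi(S)\ge p$. Given $p_0\in(0,p]$, one can build a network with $O(\Gamma^2sn_0/p_0^2)$ nodes on which approximation within $\Gamma/5$ distinguishes YES from NO.*

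*Proof.* Use $C=\lceil\Gamma n_0/p_0\rceil$ copies of the cell, and attach $M=\lceil\Gamma s/p_0\rceil$ relays to each output. A YES instance has optimum at least $CMp$.

At most $K$ copies contain a seed, counting their attached relays. If the core part of $S$ is not a witness, then
$$f^+(S)\le n_0+Cs+KM+CMp/\Gamma\le4CMp/\Gamma.$$
Hence the core part of the algorithm's answer is a witness on a YES instance. On a NO instance it cannot be. ∎

### A.3. Proof of Proposition 1

Suppose $F$ is not the identity. The function $F(x)-x$ is concave, nonnegative and not identically zero, so $\theta:=F(1/2)>1/2$. Let $z$ receive a source $s$ with delay 3 and a source $s'$ negated with delay 2, each with weight $1/2$. Then $z$ is positive with probability $\theta$ under $\{s\}$, and at most $1-\theta$ under $\{s,s'\}$. Attaching enough relays to $z$ violates monotonicity.

Now suppose $F$ is the identity and $\xi\not\equiv0$. Choose $h$ with $\xi(h)\ne0$, taking $a=0$ if possible. If $a>0$, this choice ensures $\xi(0,0,a^+,a^-)=0$. Let $z$ receive $s$ with weights $a^+,b^+$ and delays $2,3$. Let it receive $s'$ negated with weights $a^-,b^-$ and delays $2,3$.

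By (1), $z$ is positive under $\{s\}$, $\{s'\}$ and $\{s,s'\}$ with probabilities $a^++b^+$, $0$ and $a^++b^++\xi(h)$. After attaching enough relays, $\xi(h)<0$ violates monotonicity and $\xi(h)>0$ violates submodularity. ∎

## B. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** As above, $\theta=F(1/2)>1/2$. Given $H$, take $V(H)$ as the core, with no edges, and set $K=N$.

For each vertex $v$, build a cell from a complete binary tree of depth $L$. Its edges point toward the root and have weight $1/2$. Each leaf receives every neighbor of $v$ negated with delay 2, and receives $v$ with delay $L+3$. All these inputs have weight $1/N$. The root is the output.

Let $X$ be the set of seeded vertices, and consider a cell containing no seed. If $v\notin X$, it has no positive node.

If a neighbor of $v$ lies in $X$, each leaf is independently activated in step 3 with probability at least $F(1/N)\ge1/N$. Let $p_\ell$ be the probability that a node at height $\ell$ is inactive after step $3+\ell$. Then $p_0\le1-1/N$ and
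$$p_{\ell+1}=p_\ell^2+2(1-\theta)p_\ell(1-p_\ell)=p_\ell-(2\theta-1)p_\ell(1-p_\ell).$$
By Lemma 1, some $L=O(\log N)$ gives $p_L\le1/N$. No positive input arrives before step $L+4$. By unanimity, the root is negative with probability at least $1-1/N$.

If $v\in X$ and no neighbor lies in $X$, the cell has no negative node. The same recursion makes the root positive with probability at least $1-1/N$.

Let $s=N^{O(1)}$ bound the cell sizes. Use $N$ copies of each cell, with $M=Ns$ relays attached to each root. Let $i(X)$ count the isolated vertices of the subgraph induced by $X$. The optimum is at least $NM\alpha(H)/2$, while every feasible $S$ satisfies
$$f^+(S)\le NM\,i(X)+N^2M/N+KM+N^2s+N\le NM\big(i(X)+4\big).$$
The four error terms count failed blocking, seeded copies, cell nodes and core nodes.

An approximation within $\sqrt N$ therefore gives an independent set of size $\max\{1,i(X)\}\ge\alpha(H)/(10\sqrt N)$. Since $n=N^{O(1)}$, (H1) proves the theorem. ∎

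**Proof of Corollary 1.** In IC-N with all edge probabilities one, an unseeded node is activated one step after its first active parent. It is negative if activated by a negative parent. If seeded or activated by a positive parent, it is positive with probability equal to its quality factor.

Give followers quality one and skeptics quality zero, and use the preceding cells with $L=0$. An unseeded cell's output is positive exactly when $v$ is an isolated vertex of $X$. Each cell has $O(N)$ nodes, of which three are followers. Taking $M=N$ gives $n=O(N^3)$, optimum at least $N^2\alpha(H)$, and $f^+(S)\le N^2(i(X)+O(1))$. Apply (H1). ∎

## C. Proof of Theorem 3

### C.1. The Core and Its Probes

Take $H$ from (H2). Color it properly with $\Delta+1$ colors and orient edges toward the higher color. Directed paths then have at most $\Delta$ edges. Put
$$\eta=\frac{\delta}{8\Delta^2},\quad \beta_1=\frac13-\frac{\eta\delta}4,\quad \beta_0=\frac13-\frac{3\eta\delta}4,\quad \kappa=\Delta+2,\quad T=2\kappa+1.$$

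The *open core* consists of the oriented graph, with weight $\eta$ on each arc, and a separate source $r$. In the *closed core*, each vertex also receives $r$ negated with delay $\kappa+1$, with enough weight to make its incoming weights sum to one. These relays belong to the core.

Set $K=N/3+1$. For a core seed set $S$, let $X$ contain each vertex that is seeded or has a seed on its relay path from $r$. Call $S$ a witness if $r\in S$ and $X$ is sparse. In a YES instance, let $S^*$ consist of $r$ and an independent set of size $N/3$.

Let $Y_v$ indicate that the trace of vertex $v$, including $v$, meets $X$. Define
$$c_v=1-\eta\,\mathrm{outdeg}_H(v),\qquad B=\frac1N\sum_vc_vY_v.$$

A *probe* is a cell node with an edge of weight $c_v/N$ from each vertex $v$. With the closed core, it also receives $r$ negated with delay $\kappa+1$ and the remaining weight. It *passes* if its live parent is a vertex with $Y_v=1$, and *fails* otherwise. Given the core's randomness, distinct probes are independent and each passes with probability $B$.

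**Lemma 3.** *Let $S$ be a feasible core set containing $r$.*

1. *Except with probability $e^{-\Omega(N)}$, we have $B\ge\beta_1$ if $S=S^*$, and $B\le\beta_0$ if $S$ is not a witness.*
2. *With the open core, a failing probe stays inactive. A passing probe is activated in a step in $[2,\kappa+1]$.*
3. *With the closed core, every probe is activated in a step in $[2,T]$. A failing probe is activated in a step in $[\kappa+2,T]$, and is negative unless Case 1 applies. Under $S^*$, a passing probe is positive and activated by step $\kappa$.*

*Proof.* Let $x_v$ indicate $v\in X$. Acyclicity gives
$$\mathbb EY_v=x_v+(1-x_v)\eta\sum_{u\to v}\mathbb EY_u.$$
Thus $x_u\le\mathbb EY_u\le x_u+\eta\Delta$, and $|c_v\mathbb EY_u-x_u|\le\eta\Delta$. Up to an error of at most $\eta^2\Delta^2N=\eta\delta N/8$, the quantity $N\mathbb EB$ equals
$$\sum_vc_vx_v+\eta\sum_{u\to v}(1-x_v)x_u=|X|-\eta e(X).$$
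For $S^*$ this is $N/3$. For a non-witness, $|X|\le N/3$ gives
$$|X|-\eta e(X)=(1-\eta)|X|+\eta\big(|X|-e(X)\big)\le(1/3-\eta\delta)N.$$
Each vertex's live edge affects $O(1)$ of the $Y_v$. By the bounded differences inequality, $|B-\mathbb EB|\le\eta\delta/8$ except with probability $e^{-\Omega(N)}$. This proves part 1.

The timing statements follow by counting edges on traces. In particular, a failing trace in the closed core reaches $r$ without meeting another seed, after between $\kappa+1$ and $2\kappa$ edges. Under $S^*$, no negative input reaches a vertex or probe before step $\kappa+2$, so passing probes are positive.

Finally, suppose Case 1 does not apply. Then $\xi=0$ whenever $b^+=0$, so each positive non-seed has a positive parent activated one step earlier. Follow such parents backward from a positive probe. Unseeded skeptics are never positive, so the path ends at a seeded vertex or at the seeded last relay of a path from $r$. It has at most $\Delta+2$ edges. Positive probes are therefore activated by step $\kappa+1$, and failing probes are negative. ∎

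In each case below, fix a history $h=(a^+,a^-,b^+,b^-)$ as specified in Section 4.2. We build a cell with $m$ probes $y_1,\dots,y_m$ and $e^{O(m)}$ nodes that has the following property.

> **(G)** There are $P_1\ge e^{-O(m)}$ and $P_0\le e^{-\Omega(m)}P_1$ such that, given the core's randomness, the output is positive with probability at least $P_1$ if $S=S^*$ and $B\ge\beta_1$. It is positive with probability at most $P_0$ if $r\notin S$ or $B\le\beta_0$.

Property (G) proves the theorem. Choose $m=\Theta(\log N)$ with $P_0\le P_1/(4N)$. Then $P_1\ge N^{-O(1)}$, so the exceptional probability in Lemma 3 is below $P_1/(4N)$. Lemma 2 applies with $p=P_1/2$ and $\Gamma=N$, and yields a network of polynomial size.

### C.2. Case 1: $b^+=0$ and $\xi(h)>0$

Unanimity forces $a^+>0$. Use the open core and a chain $z_0=r,z_1,\dots,z_m$ with output $z_m$. Node $z_\ell$ receives

- $z_{\ell-1}$ with delay 2 and weight $a^+$;
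- $z_{\ell-1}$ negated with delay 2 and weight $a^-$;
- $y_\ell$ negated with delay $\ell(T+2)$ and weight $b^-$.

By induction, $z_\ell$ is activated by step $\ell(T+2)+T$ if at all. Hence the input from $y_\ell$ arrives after those from $z_{\ell-1}$.

If $z_{\ell-1}$ is not positive, neither is $z_\ell$. Otherwise, by (1), $z_\ell$ is positive with probability $\gamma+B\xi(h)$, where $\gamma=a^++\xi(0,0,a^+,a^-)\ge0$. The output is therefore positive with probability $(\gamma+B\xi(h))^m$ if $r\in S$, and zero otherwise. This gives (G).

### C.3. Cases 3 and 4: Chains with Simultaneous Inputs

Here Cases 1 and 2 fail, so the excess vanishes unless inputs of both signs arrive together. In particular, $b^+,b^->0$.

If $\xi(h)>0$, use the open core and set $t^*=\kappa+3$. Otherwise use the closed core and set $t^*=2\kappa+3$.

Let a node $y'_\ell$ receive $y_\ell$ with each of the delays $2,\dots,\kappa+1$, each with weight $1/\kappa$. Its activation step, if any, lies in $[4,3\kappa+2]$. Let $\varphi$ be the conditional probability that this step is $t^*$. For $r\in S$, Lemma 3 gives
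$$\varphi=B/\kappa\quad\text{(open core)},\qquad \varphi\ge(1-B)/\kappa\quad\text{(closed core)},\tag{2}$$
with equality in the second formula under $S^*$.

Set $g=4\kappa$, and let $j_1,\dots,j_m$ be nonnegative integers chosen below. Build a chain from $z_0=r$ to the output $z_m$, in which $z_\ell$ receives

- $z_{\ell-1}$ negated with delay 2 and weight $a^-$;
- $z_{\ell-1}$ with delay $g$ and weight $a^+$ (the *fast* input);
- $z_{\ell-1}$ with delay $2g$ and weight $b^+$ (the *slow* input);
- $y'_\ell$ negated with delay $1+g(\ell+1+j_\ell)-t^*$ and weight $b^-$.

Node $z_\ell$ can turn positive only if $z_{\ell-1}$ is positive, and only when the fast or slow input arrives. Record these two possibilities by $\sigma_\ell=0$ and $\sigma_\ell=1$, and put $J_\ell=\sigma_1+\dots+\sigma_\ell$. A positive $z_\ell$ is activated in step $1+g(\ell+J_\ell)$.

The last input arrives with the slow input exactly when $y'_\ell$ is activated in step $t^*$ and $J_{\ell-1}=j_\ell$. The history is then $h$. Otherwise the excess at the slow input is zero. The excess at the fast input is also zero: this input exists only in Case 4, where every history without earlier positive influence has zero excess.

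By (1), when $r\in S$ the output is positive with conditional probability
$$Z_m(\varphi)=\sum_{\sigma\in\{0,1\}^m}\prod_{\ell=1}^m\Big[(1-\sigma_\ell)a^++\sigma_\ell\big(b^++\varphi\,\xi(h)\mathbf 1\{J_{\ell-1}=j_\ell\}\big)\Big].$$
When $r\notin S$, it is never positive.

**Case 3.** Here $a^+=0$. Set $j_\ell=\ell-1$, so that $Z_m(\varphi)=(b^++\varphi\xi(h))^m$. The base is positive because $\varphi\le1/\kappa$ and $\xi(h)\ge-b^+$. Substituting (2) gives an upper bound that is attained under $S^*$. For either sign of $\xi(h)$, its base increases strictly with $B$. This gives (G).

**Case 4.** Here $a^+>0$ and $\xi(h)>0$. Put $w=a^++b^+$ and $\varphi_i=\beta_i/\kappa$. Let the $\sigma_\ell$ be independent Bernoulli variables of mean $b^+/w$. Then
$$Z_m(\varphi)=w^m\,\mathbb E\Big[\big(1+\varphi\xi(h)/b^+\big)^{I_m}\Big],\qquad I_m=\#\{\ell\le m:\sigma_\ell=1,\ J_{\ell-1}=j_\ell\}.$$

Fix a block length $\Lambda$. For $\ell\le\Lambda$, let $j_\ell$ be a most likely value of $J_{\ell-1}$. By Chebyshev's inequality, $J_{\ell-1}$ is within $\sqrt\Lambda$ of its mean with probability at least $3/4$. That interval contains at most $3\sqrt\Lambda$ integers, so $\mathbb P(J_{\ell-1}=j_\ell)\ge1/(4\sqrt\Lambda)$. Hence $\mathbb EI_\Lambda\ge b^+\sqrt\Lambda/(4w)$.

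For a sufficiently large constant $\Lambda$, Jensen's inequality now gives
$$Z_\Lambda(\varphi_1)\ge w^\Lambda e^{\Omega(\sqrt\Lambda)}\ge2(\Lambda+1)w^\Lambda.$$
Since $J_\Lambda$ has $\Lambda+1$ possible values, the terms with some fixed value $J_\Lambda=J$ contribute at least $2w^\Lambda$. Extend the sequence by $j_{\ell+\Lambda}=j_\ell+J$, and take $m$ divisible by $\Lambda$. Keeping only terms with $J$ slow steps in every block gives
$$Z_m(\varphi_1)\ge2^{m/\Lambda}w^m.$$

On the other hand, $Z_m(\varphi)\le(w+\varphi\xi(h))^m$. A sufficiently small constant $\varphi_*\in(0,\varphi_0]$ therefore satisfies $Z_m(\varphi_*)\le2^{m/(2\Lambda)}w^m$.

The polynomial $Z_m$ has nonnegative coefficients. It is thus nondecreasing on $[0,\infty)$, and $u\mapsto\log Z_m(e^u)$ is convex. Consequently,
$$\log\frac{Z_m(\varphi_1)}{Z_m(\varphi_0)}\ge\frac{\log(\varphi_1/\varphi_0)}{\log(\varphi_1/\varphi_*)}\,\log\frac{Z_m(\varphi_1)}{Z_m(\varphi_*)}=\Omega(m).$$
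This gives (G) with $P_i=Z_m(\varphi_i)$.

### C.4. Cases 2 and 5: Requiring Every Probe to Be Positive

Use the closed core and set $1/\rho=\lceil\beta_0^{-m}\rceil$, which is at least $m$. We build a cell of size $\rho^{-O(1)}$ with the following properties, conditional on the core and the probes.

- **(F1)** If $r\in S$ and all probes are positive, the output is positive.
- **(F2)** If $r\in S$ and some probe is negative, the output is positive with probability $O(\rho)$.
- **(F3)** If $r\notin S$, the output is active with probability at most $\rho$.

By Lemma 3, these imply (G) with $P_1=\beta_1^m$ and $P_0=O(\beta_0^m)$.

In both constructions, every node added after the probes is a follower with total incoming weight one. This gives (F1). The bottom nodes take weight $1-\rho$ from $r$, and activation probabilities are averaged from there on. This gives (F3). It remains to prove (F2), so assume that $r\in S$ and that $y_1$, say, is negative. Every node is then eventually active.

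**Case 2.** Here $b^-=0$ and $\xi(h)<0$. Since Case 1 fails, the excess is nonpositive whenever a single input arrives.

A node of height zero receives $r$ with delay 2 and weight $1-\rho$. It receives each $y_j$ with delay $jT$ and weight $\rho/m$. These inputs arrive in different steps, all by $T_0=(m+1)T$.

A node of height $\ell\ge1$ has two private copies $x,y$ of the construction of height $\ell-1$, which share the probes. It receives $y$ with delay 2 and weight $a^-$. It receives $x$ with weights $a^+$, $b^+$ and $1-a-b^+$, and respective delays $T_{\ell-1}+2$, $T_{\ell-1}+3$ and $T_{\ell-1}+4$. The inputs arrive separately in this order, all by $T_\ell=2T_{\ell-1}+4$.

Let $p_\ell$ be the conditional probability that a node of height $\ell$ is positive. By (1), $p_0\le1-\rho/m$. The copies $x,y$ are conditionally independent, and history $h$ occurs whenever $x$ is positive and $y$ is negative. Thus
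$$p_\ell\le p_{\ell-1}-|\xi(h)|\,p_{\ell-1}(1-p_{\ell-1}).$$
By Lemma 1, an output of height $O(\log(1/\rho))$ is positive with probability at most $\rho$. The number of nodes and all delays are $\rho^{-O(1)}$.

**Case 5.** Here the excess is nonpositive everywhere, and $\xi(h)<0$ forces $b^+>0$.

Give each node an independent coin, uniform on $[0,1]$. Declare a follower activated with history $\tilde h$ to be positive exactly when its live parent is positive and its coin is at most $1+\xi(\tilde h)/\tilde b^+$. This reproduces (1). In this representation, a negative sign always passes along a live edge.

Set $R=\rho^{-6}$, $L=\rho^{-9}$ and $W=(L+1)^3/\rho$. The cell has layers $0,\dots,L$, each containing $W$ nodes called *gates*.

A gate in layer zero receives $r$ and every probe with each of the delays $2,\dots,R+1$. Each input from $r$ has weight $(1-\rho)/R$, and each input from a probe has weight $\rho/(mR)$.

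A gate $z$ in a later layer has two private *selectors* $x_z,y_z$. Each selector has an edge of weight $1/W$ from every gate in the preceding layer. The gate receives

- $x_z$ with weights $a^+,b^+,1-a-b$ and delays $2,3,4$;
- $y_z$ with weights $a^-,b^-$ and delays $2,3$.

The output is one gate of layer $L$. Let $z_\ell$ be the gate on its trace in layer $\ell$. Call $\ell\ge1$ *marked* if the live input of $z_\ell$ is the input from $x_{z_\ell}$ with delay 3. For marked $\ell$, call the trace of $y_{z_\ell}$ a *side trace*.

The output is negative if the following three events hold at some marked layer:

1. The side trace ends at the probe $y_1$.
2. The two selectors of $z_\ell$ are activated in the same step.
3. The coin of $z_\ell$ exceeds $1+\xi(h)/b^+$.

Indeed, $y_{z_\ell}$ is then negative. Either $x_{z_\ell}$ is negative too, or $z_\ell$ is activated with history $h$. In both situations $z_\ell$ is negative, and its sign passes to the output.

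Reveal the output's trace and then the side traces in turn. Every choice revealed is fresh until a selector picks a gate already visited. There are at most $(L+1)^2$ selector choices, each picking a visited gate with probability at most $(L+1)/W$. Up to an event of probability $\rho$, we may therefore generate all side traces with independent choices.

On a trace generated in this way, a selector in layer $\ell$ is activated in step
$$t+U+d_1+\dots+d_{\ell-1}+1.$$
Here $t\in[1,T]$ is the activation step of the probe or source at which the trace ends. The delay $U$ is uniform on $\{2,\dots,R+1\}$, and the $d_i\in\{3,4,5\}$ are identically distributed. The endpoint, $U$ and the $d_i$ are independent.

Except with probability $O(\rho)$, the output's trace has three properties:

- Its delay $U$ is at least $\rho R$ from both ends of its range. This fails with probability $2\rho$.
- Every partial sum of its $d_i$ is within $\rho R/3$ of its mean. By Kolmogorov's inequality, this fails with probability at most $9L/(\rho R)^2=9\rho$.
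- At least $b^+L/2$ layers are marked. By Chebyshev's inequality, this fails with probability at most $4/(b^+L)$.

Fix such a trace and a marked layer. The side trace ends at $y_1$ with probability $\rho/m$. Its sum of $d_i$ is within $\rho R/3$ of the mean with probability at least $1/2$. Since $T\le\rho R/3$, exactly one admissible value of its delay $U$ then makes the selectors simultaneous.

Events 1–3 therefore hold with probability at least
$$\frac\rho m\cdot\frac1{2R}\cdot\frac{|\xi(h)|}{b^+},$$
independently over marked layers. The probability that they never hold together is at most
$$\exp\left(-\frac{|\xi(h)|\rho L}{4mR}\right)\le\exp\left(-\frac{|\xi(h)|}{4\rho}\right)=O(\rho).$$
This proves (F2) and completes the proof of Theorem 3. ∎

## D. Proof of Theorem 4

In both parts, take $H$ from (H2) and set $K=2N/3+1$. A YES instance has a vertex cover of size $2N/3$, and a NO instance does not.

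### D.1. The Case $\lambda<1$

Let $W=N^t$ for a large constant integer $t$, and put $x_0=N^8/W$. The sources are $r$ and the vertices of $H$. Build consecutive layers $0,\dots,D$, each of $W$ nodes.

- Each node in layer zero has an edge of weight $x_0$ from $r$.
- For each edge $\{u,v\}$ of $H$, add $N$ *test layers*. A node in such a layer $\ell$ has an edge of weight $\lambda/W$ from each node in layer $\ell-1$. It also receives $u$ and $v$, each negated with delay $\ell+1$ and weight $(1-\lambda)/2$.
- End with $N$ *growth layers*. Each of their nodes has an edge of weight $1/W$ from each node in the preceding layer.

Then $D\le N^3$ and $n=O(WN^6)$.

Assign level 1 to the sources and level $\ell+2$ to layer $\ell$. The relays can be assigned levels so that every edge rises by one level. Call an active node *on time* if its activation step equals its level, and *early* otherwise. Let $P_\ell$ be the fraction of layer $\ell$ that is positive and on time. We use the identity
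$$b\psi_\lambda=\frac{b^+}{\lambda+(1-\lambda)b^+/b}.\tag{3}$$

**Upper bound.** Suppose $S$ omits $r$ or does not cover $H$.

The trace of an early node contains a seed that is not a source. Every non-source has total outgoing weight at most one. Thus, at each level, the expected number of nodes whose trace contains a given non-source is at most one. The expected number of early nodes is at most $K(D+2)$.

On-time relays are negative. In a test layer, an on-time activation therefore has $b^+=\lambda P_{\ell-1}$, and (3) gives $\mathbb EP_\ell\le\mathbb EP_{\ell-1}\le x_0$.

If $r\notin S$, every $P_\ell$ is zero. If an edge is uncovered, the expected on-time fraction shrinks by a factor $\lambda$ in each of its $N$ test layers. Except with probability $W\lambda^N$, the last of them has no on-time node, and all later $P_\ell$ vanish. Hence
$$f^+(S)\le K+K(D+2)+(D+1)N^8+nW\lambda^N=O(N^{11}).$$

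**Lower bound.** Let $S$ consist of $r$ and a vertex cover. All activations are on time.

In a test layer $b\ge(1-\lambda)/2$. By (3), given the preceding layer, each node is independently positive with probability at least $P_{\ell-1}/(1+2P_{\ell-1})$. This expression increases with $P_{\ell-1}$, and $2x_0\le1/D$ for large $t$. Chernoff's bound and induction give
$$P_\ell\ge x_0(1-1/D)^{2(\ell+1)}\ge x_0/16$$
throughout the test layers, except with probability $De^{-\Omega(N^8/D^2)}$.

Put $a_0=(1-\lambda)/8$. By Hoeffding's inequality, the active fraction is at least $2a_0$ in the last test layer with probability $1-o(1)$. In each growth layer its conditional mean equals the preceding active fraction. The same inequality keeps it above $a_0$ throughout.

While $P_{\ell-1}\le a_0/2$, identity (3) makes the conditional mean of $P_\ell$ in a growth layer at least $2P_{\ell-1}/(1+\lambda)$. By Chernoff's bound, with probability $1-o(1)$ the positive fraction grows by a fixed factor greater than one in every such layer. This cannot continue for $N$ layers, so some layer has $P_\ell>a_0/2$. Hence $f^+(S)=\Omega(W)$.

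The gap is $\Omega(W/N^{11})$, which exceeds $n^{1-\varepsilon}$ for large $t$. On a YES instance, an approximation within $n^{1-\varepsilon}$ must return $r$ and a vertex cover of size at most $2N/3$. ∎

### D.2. The Case $\lambda>1$

The core consists of an acyclic orientation of $H$ and a source $r$. Each arc has weight $1/(\Delta+1)$, and each vertex takes its remaining incoming weight on a direct edge from $r$. Call $S$ a witness if $r\in S$ and $V(H)\setminus S$ is sparse.

If $S$ consists of $r$ and a vertex cover, every vertex is activated by step 2.

If $S$ is a feasible non-witness containing $r$, the unseeded vertices span at least $\delta N$ edges. These contain a matching of size at least $\delta N/(2\Delta)$. For each matched arc $u\to v$, the live parents of $u$ and $v$ are $r$ and $u$ with probability at least $(\Delta+1)^{-2}$, independently across the matching. Except with probability $e^{-\Omega(N)}$, some vertex is therefore activated in step 3.

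The cell has layers $0,\dots,L$ of $W$ nodes, where $L=N^2$ and $W=N^8$. A node in layer zero receives $r$ with delay 4 and weight $1/2$. It also receives every vertex negated with delay 2 and weight $1/(2N)$. Consecutive layers are completely joined with weights $1/W$. The output is one node of layer $L$.

Call a node of layer $\ell$ *on time* if it is activated in step $5+\ell$. Since $\psi_\lambda=0$ when $b^+=0$, every positive layer node is on time, and there are none if $r\notin S$.

Let $P$ and $Q$ be the fractions of a layer that are positive and on-time negative. Given that layer, each node of the next is independently positive, or on-time negative, with respective probabilities
$$\frac{P(P+Q)}{P+\lambda Q}\le\frac{P}{1+(\lambda-1)Q},\qquad \frac{\lambda Q(P+Q)}{P+\lambda Q}\ge Q.\tag{4}$$
Both probabilities are zero if $P=Q=0$.

If $S$ consists of $r$ and a vertex cover, then $Q=0$ in every layer and $\pi(S)=1/2$.

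If some vertex is activated in step 3, each node of layer zero is independently on-time negative with probability at least $1/(2N)$. Apply Hoeffding's inequality with deviation $1/(4N(L+1))$ in each layer. By (4), $Q\ge1/(4N)$ in all layers except with probability $e^{-\Omega(N)}$. As long as this bound holds, (4) divides the expected positive fraction by at least $1+(\lambda-1)/(4N)$ per layer. Every feasible non-witness therefore satisfies
$$\pi(S)\le e^{-\Omega(N)}+\left(1+\frac{\lambda-1}{4N}\right)^{-N^2}=e^{-\Omega(N)}.$$

Lemma 2 applies with $p=p_0=1/2$ and $\Gamma=N^t$ for any constant $t$. It gives $n\le\Gamma^2N^{O(1)}$, where the last exponent does not depend on $t$. For large $t$, we have $\Gamma/5\ge n^{1/2-\varepsilon}$. ∎

## E. Proof of Proposition 2

We adapt the live-edge and correction sampling of Yang et al. (2019). Each node makes three independent choices:

- It picks at most one live parent according to the edge weights.
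- With probability $\lambda$, it agrees to hear a negative parent.
- It decides to be positive, to be negative, or to copy its parent, with probabilities $q^+$, $q^-$ and $1-q^+-q^-$.

An unseeded node is activated one step after its live parent, provided that parent is positive or the node agreed to hear a negative one.

Given that the node is still inactive, its activation probability at history $h$ is
$$\frac{b^++\lambda b^-}{1-a^+-\lambda a^-}.$$
Given activation, its live parent is positive with probability $\psi_\lambda(h)$. Transitions of different nodes are conditionally independent. By induction on steps, this process has the law specified in the proposition.

Fix all choices and order the states as inactive < negative < positive. The final state of an unseeded node is a nondecreasing function of its live parent's state. Follow the trace $v=v_0,v_1,\dots$ until it stops or repeats. If it contains no seed, $v$ is inactive. If its first seed is $v_i$, the state of $v$ is obtained by composing $i$ nondecreasing maps and applying them to the greatest state. This state is nonincreasing in $i$.

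Thus $v$ is positive exactly when $S$ meets a fixed initial segment of its trace. The indicator of that event is monotone submodular in $S$. Summing over nodes and averaging over the choices proves the proposition. ∎
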